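# A Spectral Ceiling for Static Relative-Error Triggering and the Unbounded Benefit of a Dynamic Variable in Data-Driven Discrete-Time Control

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper asks how many transmissions the dynamic variable of an event-triggering scheme can save against the best static design. The plant is linear, sampled at a fixed period, known through noisy data, and operated without noise.

We first consider static relative-error triggers that cannot get stuck at a nonzero equilibrium. If the state matrix has no eigenvalue in $[0,1]$, every inter-transmission interval that starts from a nonzero state is bounded by a number that depends only on that matrix and on one threshold $\sigma_1<1$. No gain or triggering matrix can exceed this ceiling. It is attained for fully actuated plants with $\sigma_1=0$.

Dynamic triggering has no such ceiling. For every controllable plant of order $n$ and every $H$, sufficiently accurate data admit a stabilizing dynamic design, event- or self-triggered, with at most $n(n+2)+1$ transmissions in any $H$ consecutive steps. For a rational nominal model and any $\gamma\in(0,1)$, one fixed tuning has transmission rate $O((\ln(1/\epsilon))^{\gamma-1})$, where $\epsilon$ is the model error. If the nominal state matrix expands volume, no linear gain and schedule has a worst-case rate of smaller order than $1/\ln(1/\epsilon)$.

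## I. Introduction

An event-triggering scheme (ETS) saves communication by sending the state only when it has moved far from the last transmitted value [2], [3]. A self-triggering scheme (STS) predicts that moment in advance. Static schemes compare the error with the present size of the state. Dynamic schemes add a scalar variable that remembers the past [4], [5].

Wang et al. [1] developed both kinds for unknown discrete-time plants. Building on [11], [12], they co-design the gain and the triggering matrix from noisy data through linear matrix inequalities (LMIs). Their ETS is dynamic and their STS is static, and they leave a dynamic STS for future work. The parameters of the dynamic variable do not enter their LMIs, so the stability analysis says nothing about what this variable achieves.

The closest comparison is due to Girard [4]: from the same state and with the same design, the next dynamic event is no earlier than the next static one. The two trajectories then separate, so this does not compare long-run rates. Long-run inter-event times have been studied for a given static design, analytically in the plane [7], [8] and by abstraction in higher dimensions [9]. Recent co-design methods maximize the threshold as a proxy for traffic [13], and the limitation in [10] concerns a prescribed $\ell_2$ gain. To our knowledge, none of these works answers the following question: *when the gain, the triggering matrix and the thresholds are all free, how much can the dynamic variable save?*

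We show that the saving can exceed any constant factor. The contributions are as follows.

**c1)** For static designs with $\sigma_1<1$ that are free of deadlock, as are all those certified in [1], we bound the guaranteed inter-transmission interval. If no eigenvalue lies in $[0,1]$, we bound every interval that starts from a nonzero state. Both bounds are exact for fully actuated plants with $\sigma_1=0$ and no eigenvalue at $1$.

**c2)** For every controllable nominal plant, we tune the dynamic ETS of [1], and a new dynamic STS, to an arbitrarily small rate. This holds for all initial conditions and all sufficiently close plants.

**c3)** For controllable plants with no eigenvalue in $[0,1]$, we deduce an unbounded separation between the two kinds of scheme as the data improve. For rational, volume-expanding nominal models, the dynamic rate is within an arbitrarily small power of $\ln(1/\epsilon)$ of the best possible.

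Section II fixes the setting. Sections III and IV treat static and dynamic triggering. Section V gives examples, and Section VI concludes.

*Notation.* $\|\cdot\|$ is the Euclidean or spectral norm. We write $\|x\|_\Omega^2=x^\top\Omega x$ and use $\|\cdot\|_\Omega$ also for the induced matrix norm. The spectral radius is $\mathrm{sr}(\cdot)$, and $\sigma^+(\cdot)$ is the smallest nonzero singular value.

## II. Preliminaries

Consider the loop
$$x(t+1)=Ax(t)+BK\hat x(t),\qquad \hat x(t)=x(t_k)\ \text{ for } t_k\le t<t_{k+1},$$
with $B\in\mathbb R^{n\times m}$ and transmission instants $0=t_0<t_1<\cdots$. Put
$$F=A+BK,\qquad \Phi_s=A^s+\sum_{i=0}^{s-1}A^iBK,$$
so that $x(t_k+s)=\Phi_sx(t_k)$ up to the next transmission. Time is counted in samples. For a sampling period $h>1$, replace $(A,B)$ by $(A^h,\sum_{i<h}A^iB)$. The *transmission rate* is $\limsup_{t\to\infty}t^{-1}\#\{k:t_k<t\}$.

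For $\Omega\succ0$ and $\sigma_1,\sigma_2\ge0$, the triggering function of [1] is
$$\rho(x,\hat x)=\sigma_1\|x\|_\Omega^2+\sigma_2\|\hat x\|_\Omega^2-\|x-\hat x\|_\Omega^2. \tag{1}$$
The *static ETS* transmits at $t\ge1$ if and only if $\rho(x(t),\hat x(t-1))<0$. The *dynamic ETS* transmits if and only if
$$\eta(t)+\theta\rho(x(t),\hat x(t-1))<0,\qquad\text{where}\quad \eta(t+1)=(1-\lambda)\eta(t)+\rho(x(t),\hat x(t)). \tag{2}$$
Here $\eta(0)\ge0$, and $\lambda,\theta>0$ satisfy $1-\lambda-1/\theta\ge0$.

The plant is known through $\ell$ offline samples satisfying $X_+=AX+BU+B_wW$, with $WW^\top\preceq\bar w^2\ell I$. Let $\Sigma_{AB}$ be the set of consistent matrices $[A\ B]$. If $[X^\top\ U^\top]^\top$ has full row rank and smallest singular value $\underline\sigma$, subtracting two data equations gives
$$\operatorname{diam}\Sigma_{AB}\le 2\bar w\sqrt\ell\,\|B_w\|/\underline\sigma .$$
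As in [1], noise affects the data but not the closed loop.

We ask only the following of a static design.

**Definition 1** (*Deadlock*). The design $(K,\Omega,\sigma_1,\sigma_2)$ is *deadlock-free* for $(A,B)$ if $\rho(x,\hat x)<0$ for all $(x,\hat x)\ne0$ with $x=Ax+BK\hat x$.

The usual quadratic certificate is a matrix $P\succ0$ such that
$$\|Ax+BK\hat x\|_P^2-\|x\|_P^2+\rho(x,\hat x)<0\qquad\text{for all }(x,\hat x)\neq0. \tag{3}$$
It proves exponential stability of both schemes, through $\|x\|_P^2$ and $\|x\|_P^2+\eta$ respectively [4].

**Lemma 1** (*Deadlock-free designs*). Each of the following implies that the design is deadlock-free.

1. Under the static ETS, $(x,\hat x)$ converges to zero from every initial state and every initial held value.
2. Inequality (3) holds.
3. The LMIs of [1, Theorem 1] hold, or those of [1, Theorem 2] hold and $[A\ B]\in\Sigma_{AB}$.

Moreover, if (3) holds and $\mathrm{sr}(A)>1$, then $\sigma_1<\mathrm{sr}(A)^{-2}$.

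*Proof.* Let $(x,\hat x)\neq0$ satisfy $x=Ax+BK\hat x$. If $\rho(x,\hat x)\ge0$, this pair is a constant solution of the static loop, which contradicts 1). At this pair, (3) reads $\rho(x,\hat x)<0$.

For 3), evaluate the upper left blocks of the two LMIs of [1, Theorem 1] at the vector $(x,x,x,x,x,x,\hat x)$. Only $\rho$ and the terms containing their matrix $S$ survive. With $v=(x,x,0,x)$ and $b=2v^\top Sv$, the results are
$$\rho-(h+1)b<0,\qquad \rho+(h-1)b<0 .$$
One of these gives $\rho<0$, whatever the sign of $b$. The LMIs of [1, Theorem 2] imply the same inequalities, in transformed coordinates, for each consistent plant.

Finally, let $Av=\mu v$ with $v\ne0$ and $|\mu|>1$, and extend (3) to complex vectors. The pairs $(v,0)$ and $(v,v)$ give
$$(|\mu|^2-1)\|v\|_P^2<(1-\sigma_1)\|v\|_\Omega^2,\qquad \sigma_1\|v\|_\Omega^2<\|v\|_P^2 .$$
Hence $\sigma_1|\mu|^2<1$. ∎

## III. Static Triggering

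### A. A ceiling that does not depend on the gain

**Definition 2** (*Ceilings*). For $\kappa\ge2$, let $T_\kappa(A)$ be the smallest $\tau\ge1$ for which no $v,\xi\in\mathbb R^n$ satisfy
$$v^\top\xi=1,\qquad 0<v^\top A^s\xi<\kappa\quad(s=1,\dots,\tau). \tag{4}$$
Let $\underline T_\kappa(A)$ be the smallest $s\ge1$ with $\mathrm{sr}(A^s-I)\ge\kappa-1$. Either number is $\infty$ if no such integer exists.

The sequences $v^\top A^s\xi$ are the solutions of the recurrence given by the minimal polynomial of $A$. Thus (4) is a linear feasibility problem for each $\tau$.

The next lemma uses Pringsheim's theorem [14, Theorem IV.6]: a power series with nonnegative coefficients and finite positive radius of convergence $R_0$ is singular at $z=R_0$. Its use for recurrent sequences is classical; see [15] for related results.

**Lemma 2** (*Finiteness*). $T_\kappa$ is bounded on every compact set of matrices that have no eigenvalue in $[0,1]$. If all eigenvalues of $A$ have modulus at least $\mu>1$, then
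$$T_\kappa(A)\le n\left\lceil\frac{\ln(n(\kappa+1))}{\ln\mu}\right\rceil .$$

*Proof.* Suppose (4) is solvable for every $\tau$ with some $A_\tau$ in the compact set. Along a subsequence, $A_\tau\to A$ and the sequences in (4) converge termwise. The limit satisfies $y_0=1$, $0\le y_s\le\kappa$, and the recurrence given by the characteristic polynomial of $A$. Therefore
$$\sum_{s\ge0}y_sz^s=\frac{p(z)}{\det(I-zA)},\qquad \deg p<n .$$
As $A$ is invertible, this nonzero rational function vanishes at infinity and so has a pole. The radius of convergence $R_0$ is thus finite, and $R_0\ge1$ because $y$ is bounded. By Pringsheim's theorem, $1/R_0\in(0,1]$ is an eigenvalue of $A$, a contradiction.

For the second claim, let $\mu^k\ge n(\kappa+1)$, and let $\mu_1,\dots,\mu_n$ be the eigenvalues. The polynomial $\prod_i(1-z\mu_i^{-k})=1+\sum_{j=1}^nc_jz^j$ annihilates $A^k$, and
$$\sum_j|c_j|\le(1+\mu^{-k})^n-1\le e^{1/(\kappa+1)}-1\le1/\kappa .$$
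A solution of (4) with $\tau=nk$ would give $1=-\sum_jc_jv^\top A^{jk}\xi<1$. ∎

**Theorem 1** (*Static ceiling*). Let the design be deadlock-free with $\sigma_1<1$, and put $\kappa=2/(1-\sqrt{\sigma_1})$. The static ETS has the following properties.

1. If $\rho(\Phi_sx,x)\ge0$ for all $x$, then $\|A^s-I\|_\Omega<\kappa-1$. Hence some initial state has $t_1\le\underline T_\kappa(A)$.
2. If $1$ is not an eigenvalue of $A$, then $t_{k+1}-t_k\le T_\kappa(A)$ whenever $x(t_k)\ne0$.

*Proof.* All norms and inner products in this proof are weighted by $\Omega$. Put $\zeta=\sqrt{\sigma_1}$ and fix a transmitted state $x_0$. Completing the square shows that $\{y:\rho(y,x_0)\ge0\}$ is the ball with center and radius
$$c=\frac{x_0}{1-\sigma_1},\qquad R=\frac{\sqrt{\sigma_1+\sigma_2(1-\sigma_1)}}{1-\sigma_1}\,\|x_0\| .$$
In particular, $\|x_0-c\|\le\zeta R$.

Suppose $x_e=Ax_e+BKx_0$ and $(x_e,x_0)\ne0$, and put $\xi=x_0-x_e$. Then $\Phi_sx_0=x_e+A^s\xi$. Since the design is deadlock-free,
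$$d:=\|c-x_e\|>R. \tag{5}$$

*Part 1.* The matrix $F-I$ is invertible, since a fixed vector $x\neq0$ of $F$ would give a deadlock $(x,x)$. Given any $\xi\neq0$, set
$$x_0=(F-I)^{-1}(A-I)\xi,\qquad x_e=x_0-\xi .$$
Then $Ax_e+BKx_0=Fx_0-A\xi=x_e$, so (5) gives $\|\xi\|>(1-\zeta)R$. By hypothesis $\Phi_sx_0$ lies in the ball. Hence
$$\|(A^s-I)\xi\|=\|\Phi_sx_0-x_0\|\le(1+\zeta)R<\frac{1+\zeta}{1-\zeta}\|\xi\|=(\kappa-1)\|\xi\| .$$

*Part 2.* Take $x_0=x(t_k)$ and $x_e=(I-A)^{-1}BKx_0$, and define $\varphi(y)=\langle y,c-x_e\rangle/d$. Every $y$ in the ball satisfies $d-R\le\varphi(y-x_e)\le d+R$, and $\varphi(\xi)\ge d-\zeta R>0$. For $1\le s<t_{k+1}-t_k$, the point $\Phi_sx_0$ is in the ball, so (5) gives
$$0<\frac{\varphi(A^s\xi)}{\varphi(\xi)}\le\frac{d+R}{d-\zeta R}<\kappa .$$
Thus (4) is solvable for every $\tau<t_{k+1}-t_k$, which proves the bound. ∎

**Remark 1** (*Scope*). For an unstable plant with $\mathrm{sr}(A)>1$, Lemma 1 gives $\kappa<2/(1-\mathrm{sr}(A)^{-1})$ for every design satisfying (3). The ceiling then depends on $A$ alone.

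The interval bounds also hold for any STS that transmits no later than the first violation of $\rho\ge0$. This covers the data-driven test of [1, Theorem 3] when the search over $s$ stops at the first failure. They do not cover a search that jumps over failures, or triggering functions other than (1).

### B. Exactness

**Theorem 2** (*Fully actuated plants*). Suppose $\operatorname{rank}B=n$ and $1$ is not an eigenvalue of $A$. Over all designs with $\sigma_1=0$ that satisfy (3), the static ETS has
$$\sup_{\text{designs}}\ \sup_{x(0)\ne0}t_1=T_2(A),\qquad \sup_{\text{designs}}\ \min_{x(0)\ne0}t_1=\underline T_2(A).$$

*Proof.* Lemma 1 and Theorem 1 give the upper bounds.

For the lower bounds, fix any $\Omega\succ0$ and $\beta\in(0,1)$, and use coordinates in which $\Omega=I$. Write $A-I=QZ$ with $Q\succ0$ and $Z$ orthogonal. For small $\alpha>0$, choose $K$ with $F=I-\alpha Q$, and set $\sigma_2=\alpha^2\beta^2$ and $P=\alpha Q^{-1}$.

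With $e=x-\hat x$ and $w=\alpha\hat x$, we have $Ax+BK\hat x-x=Q(Ze-w)$. The left side of (3) therefore equals
$$-\|Ze-w\|^2-(1-\beta^2)\|w\|^2+O(\alpha)\left(\|w\|^2+\|e\|^2\right),$$
which is negative definite for small $\alpha$.

The vector $\xi$ in the proof of Theorem 1 is now $\xi=(A-I)^{-1}(F-I)x_0=-\alpha Z^\top x_0$. Consequently, in the original coordinates,
$$\rho(\Phi_sx_0,x_0)\ge0\iff\|(A^s-I)\xi\|_\Omega\le\beta\|\xi\|_\Omega, \tag{6}$$
and $x_0\mapsto\xi$ is a bijection. It remains to choose $\Omega$ and $\beta$.

If $\tau<T_2(A)$, a solution of (4) satisfies $|v^\top(A^s-I)\xi|<|v^\top\xi|$ for $s\le\tau$. Take $\Omega=vv^\top+\varepsilon I$ with $\varepsilon$ small, and $\beta$ close to $1$. Then (6) gives $t_1>\tau$ for the corresponding $x_0$.

If $\tau<\underline T_2(A)$, then $\mathrm{sr}(A^s-I)<1$ for $s\le\tau$. Rescaling the real Jordan form gives a basis in which $A$ is arbitrarily close to a normal matrix with the same eigenvalues. In the associated norm, $\|A^s-I\|_\Omega<1$ for $s\le\tau$. For $\beta$ close to $1$, (6) gives $t_1>\tau$ for every $x_0$. ∎

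An eigenvalue $\mu\in(0,1)$ gives the solution $\mu^s$ of (4), so $T_2(A)=\infty$. Such eigenvalues therefore cannot be admitted in a general ceiling.

## IV. Dynamic Triggering

### A. A dynamic ETS and a dynamic STS

Fix a controllable nominal pair $(A_0,B_0)$ and a deadbeat gain $K$. Thus $F_0=A_0+B_0K$ satisfies $F_0^\nu=0$ for some $\nu\le n$. Let $\mathcal B_\epsilon$ be the set of plants with $\|[A\ B]-[A_0\ B_0]\|\le\epsilon$, and put
$$a=\sum_{j=0}^{\nu-1}\|F_0^j\|,\qquad b=1+\|K\|+\|B_0K\| .$$
For $q\in(0,1/4]$, we use the tuning
$$\delta=\frac{q^\nu}{2ab},\quad\Omega=I,\quad\sigma_1=0,\quad\sigma_2=\delta^2,\quad\lambda=1-q^2,\quad\theta=\frac2{q^2}. \tag{7}$$
It is admissible because $1-\lambda-1/\theta=q^2/2$.

The vector $z(t)=(x(t),\hat x(t-1))$ obeys $z(t+1)=Gz(t)$. Here $G$ is one of
$$G_{\rm h}=\begin{bmatrix}A&BK\\0&I\end{bmatrix},\qquad G_{\rm t}=\begin{bmatrix}A+BK&0\\I&0\end{bmatrix},$$
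according to whether the input is held or a transmission occurs at $t$. A superscript $0$ marks nominal matrices. Choose $M\ge2$, independent of $q$, so that both matrices satisfy $\|G\|\le M$ and $\|G-G^0\|\le\epsilon M$ on $\mathcal B_\epsilon$, for all $\epsilon\le1$. By telescoping, a product $\Pi$ of $j$ factors satisfies
$$\|\Pi-\Pi^0\|\le j\epsilon M^j\le\epsilon(2M)^j. \tag{8}$$

For the ETS, let $d(t)=\|x(t)-\hat x(t-1)\|$. The *dynamic STS* uses instead the prediction
$$d(t_k+j)=\|(\Phi_j^0-I)x(t_k)\|+\epsilon(2M)^j\|x(t_k)\|,\qquad j\ge1. \tag{9}$$
Both schemes run (2) with $\rho$ replaced by $\delta^2\|\hat x\|^2-d^2$, where $d$ is set to zero in the update of $\eta$ at a transmission instant. The STS can thus compute $t_{k+1}$ at time $t_k$. By (8), both schemes satisfy
$$\|x(t)-\hat x(t-1)\|\le d(t)\le\|x(t)-\hat x(t-1)\|+2\epsilon(2M)^j\|\hat x(t-1)\| \tag{10}$$
for $t=t_k+j\le t_{k+1}$.

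With this tuning, $\eta$ acts as a shrinking threshold, an idea used in [5], [6] and in zooming quantizers [16]. The difficulty is that a small error can interrupt the deadbeat response. The state might then hover near the threshold and transmit often. We exclude this by a rank argument.

### B. Model-based analysis

Put
$$r=\sqrt{\eta/\theta},\qquad\|x\|_*=\sum_{j=0}^{\nu-1}q^{-j}\|F_0^jx\|,\qquad V=\|x\|_*+r/\delta .$$

**Lemma 3** (*Decay*). Let $\epsilon\le\delta$. For every plant in $\mathcal B_\epsilon$, both schemes keep $\eta\ge0$ and satisfy
$$V(t+1)\le3qV(t),\qquad\|\hat x(t)\|\le2V(t),\qquad r(t+1)\ge\tfrac q2r(t).$$
In addition, $r(t_k+1)\ge\frac q2\delta\|x(t_k)\|$.

*Proof.* Let $\rho_t$ be the value used in the update of $\eta$. Then $r(t+1)^2=q^2r(t)^2+\frac12q^2\rho_t$. If there is no transmission at $t$, then $\rho_t\ge-r(t)^2$. Otherwise $\rho_t=\delta^2\|x(t)\|^2$. This proves nonnegativity and both lower bounds on $r$.

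We now drop the argument $t$. After the decision, $e=x-\hat x$ satisfies $\|e\|\le r+\delta\|\hat x\|$ by (10). Since $\delta\le1/2$, it follows that $\|\hat x\|\le2(\|x\|+r)\le2V$. Consequently,
$$\|e\|\le2(r+\delta\|x\|),\qquad r(t+1)\le q(r+\delta\|\hat x\|)\le2q(r+\delta\|x\|)\le2q\delta V .$$

Write $x(t+1)=F_0x+w$, where $w=-B_0Ke+(A-A_0)x+(B-B_0)K\hat x$. These bounds and $\epsilon\le\delta$ give $\|w\|\le2b(r+\delta\|x\|)$. Moreover, $\|F_0x\|_*=q(\|x\|_*-\|x\|)$ and $\|w\|_*\le aq^{1-\nu}\|w\|$. Hence
$$\|x(t+1)\|_*\le q(\|x\|_*-\|x\|)+\frac q\delta(r+\delta\|x\|)=qV .$$
Adding the bound on $r(t+1)/\delta$ completes the proof. ∎

For the ETS, this argument works from any initial held value. With $r\equiv0$, it also shows that the static ETS with the same $K,\Omega,\sigma_1,\sigma_2$ is exponentially stable and deadlock-free.

For an integer $H\ge1$, let $\Lambda_H$ be the maximum of $M^H/\sigma^+(\Pi^0)$ over all nonzero products $\Pi^0$ of at most $H$ nominal factors whose rightmost factor is $G_{\rm t}^0$. There are finitely many such products, and $\Lambda_H$ does not depend on $q$. Define
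$$C_0=54\cdot3^\nu ab,\qquad\epsilon_H=\frac\delta4\Big(\frac q{4M}\Big)^H,\qquad\omega(H)=\nu+1+\frac{\ln(C_0\Lambda_H)}{\ln(1/(3q))}.$$

**Lemma 4** (*Clusters*). Let $\epsilon\le\epsilon_H$, let the plant lie in $\mathcal B_\epsilon$, and let $p$ be a transmission instant. Under either scheme, the transmission instants in $(p,p+H]$ split into at most $n$ groups, each of diameter at most $\omega(H)$.

*Proof.* If $x(p)=0$, no further transmission occurs. Assume $x(p)\ne0$, and let $t<t'$ denote transmission instants in $(p,p+H]$.

*Step 1: fast decay between transmissions.* The triggering test gives $r(t)<d(t)$. By (10) and $\epsilon\le\epsilon_H$, we have $d(t)\le(\sqrt2+\delta/2)\|z(t)\|$. Hence
$$r(t)<2\|z(t)\|, \tag{11}$$
and so $V(t)\le3\|z(t)\|/\delta$. Lemma 3 gives $\|z(t')\|\le V(t')+2V(t'-1)\le3V(t'-1)$. Therefore
$$\|z(t')\|\le\frac9\delta(3q)^{t'-t-1}\|z(t)\|=\frac{C_0}3(3q)^{t'-t-\nu-1}\|z(t)\|. \tag{12}$$

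*Step 2: comparison with the nominal product.* Let $\bar x=(x(p),0)$. Then $z(t)=\Pi_t\bar x$, where $\Pi_t$ is the product of the $t-p$ factors selected along the actual trajectory. Its rightmost factor is $G_{\rm t}$. Let $\Pi_t^0$ be the nominal product with the same sequence of factors.

By (11) and the lower bounds in Lemma 3,
$$\|z(t)\|>\frac\delta2\Big(\frac q2\Big)^{t-p}\|x(p)\| .$$
By (8) and $\epsilon\le\epsilon_H$, the norm of $(\Pi_t-\Pi_t^0)\bar x$ is at most half of the right side. Thus
$$\tfrac12\|z(t)\|\le\|\Pi_t^0\bar x\|\le\tfrac32\|z(t)\|. \tag{13}$$
In particular $\Pi_t^0\neq0$. Also $\operatorname{rank}\Pi_t^0\le\operatorname{rank}G_{\rm t}^0=n$.

*Step 3: fast decay forces a loss of rank.* Group the transmission instants by the rank of $\Pi_t^0$. There are at most $n$ groups. The kernels increase with $t$, so two instants $t<t'$ in one group have the same kernel $\mathcal N$. Therefore
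$$\|\Pi_{t'}^0\bar x\|\ge\sigma^+(\Pi_{t'}^0)\operatorname{dist}(\bar x,\mathcal N)\ge\|\Pi_t^0\bar x\|/\Lambda_H .$$
By (13), $\|z(t')\|\ge\|z(t)\|/(3\Lambda_H)$. Comparing this with (12) gives $t'-t\le\omega(H)$. ∎

**Theorem 3** (*Vanishing rate*). Use the tuning (7) with the dynamic ETS or the dynamic STS. The following hold for every plant in $\mathcal B_\epsilon$, every $x(0)$ and every $\eta(0)\ge0$.

1. Let $H\ge1$, $3qC_0\Lambda_H<1$ and $\epsilon\le\epsilon_H$. Then the loop is exponentially stable, and any $H$ consecutive steps contain at most $n(\nu+2)+1$ transmissions.
2. Suppose $A_0,B_0,K$ are rational, and let $\gamma\in(0,1)$. For every sufficiently small fixed $q$, there are $C,\epsilon_0>0$ such that, whenever $0<\epsilon\le\epsilon_0$, the loop is exponentially stable and its rate is at most $C(\ln(1/\epsilon))^{\gamma-1}$.

*Proof.* Stability follows from Lemma 3.

*Part 1.* Here $\omega(H)<\nu+2$, so each group in Lemma 4 contains at most $\nu+2$ instants. Apply that lemma at the first transmission in the window.

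*Part 2.* Let $g$ be a common denominator of the entries of $G_{\rm h}^0$ and $G_{\rm t}^0$. If a product $\Pi^0$ in the definition of $\Lambda_H$ has $j$ factors, then $g^j\Pi^0$ is an integer matrix of some rank $i\le n$. The squared product of its nonzero singular values is the sum of the squares of its $i\times i$ minors, and hence is at least $1$. Each singular value is at most $(gM)^j$. Therefore
$$\sigma^+(\Pi^0)\ge g^{-j}(gM)^{-j(n-1)},\qquad\Lambda_H\le(gM)^{nH}.$$

Choose an integer $k$ with $k^\gamma\ge n+1$. Take $q$ so small that
$$\ln\frac1{3q}\ge\max\{\ln C_0,\ 2kn\ln(gM)\}.$$
Then $\omega(H)\le\nu+2+H/(2k)\le H/k$ for all $H\ge H_0:=2k(\nu+2)$.

Let $H^*$ be the largest integer with $\epsilon\le\epsilon_{H^*}$, so that $H^*=\Theta(\ln(1/\epsilon))$. Let $N(H)$ be the largest possible number of transmissions in an interval $[p,p+H]$ that starts with one. Each group in Lemma 4 itself starts with a transmission. Hence, for $H_0\le H\le H^*$,
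$$N(H)\le1+nN(\lfloor H/k\rfloor)\le k^\gamma N(\lfloor H/k\rfloor).$$
For $H<H_0$ we have $N(H)\le H_0$. Induction gives $N(H)\le H_0H^\gamma$ for $1\le H\le H^*$. The rate is therefore at most $H_0(H^*)^{\gamma-1}$. ∎

Part 2 applies to every rational controllable pair, since such a pair has a rational deadbeat gain. Its exponent cannot go below $-1$ for volume-expanding plants. The proof of this is a volume argument of the kind used in data-rate theorems [17].

**Theorem 4** (*Lower bound for all schedules*). Let $E=\ln|\det A_0|>0$, and let $\epsilon>0$ be sufficiently small. For every gain $K$, some plant in $\mathcal B_\epsilon$ has the following property. For almost every $x(0)$, each schedule that keeps the state bounded has rate at least
$$\alpha=\frac{E}{2m\ln(1/\epsilon)} .$$

*Proof.* Put $\epsilon'=\epsilon/\|B_0\|$, and consider the plants $(A_0,uB_0)$ with $u\in[1-\epsilon',1]$. For each $s$, $\det\Phi_s$ is a polynomial in $u$ of degree at most $m$, equal to $\det A_0^s$ at $u=0$.

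For every $s$, exclude the points within $\beta_s=\epsilon'/(4ms^2)$ of a root of this polynomial. The excluded length is at most $\pi^2\epsilon'/12<\epsilon'$, so some $u$ remains. For this $u$, each root $u_i$ satisfies
$$|1-u/u_i|\ge\frac{|u_i-u|}{1+|u_i-u|}\ge\frac{\beta_s}2 .$$
Hence $|\det\Phi_s|\ge e^{Es}(\epsilon/(cs^2))^m$, where $c=8m\|B_0\|$.

A schedule with $k$ transmissions in $[0,t)$ gives $x(t)=\Phi_{s_k}\cdots\Phi_{s_1}x(0)$ with $\sum_is_i=t$. There are at most $(et/k)^k$ such schedules, and $\prod_is_i\le(t/k)^k$. Fix $R>0$. The initial states for which one of these schedules gives $\|x(t)\|\le R$ have volume at most a constant times
$$\exp\Big(-Et+k\ln\big[e(c/\epsilon)^m(t/k)^{2m+1}\big]\Big).$$
For small $\epsilon$, this expression increases in $k$ on $k\le\alpha t$. Also $\alpha\ln[e(c/\epsilon)^m\alpha^{-2m-1}]\to E/2$ as $\epsilon\to0$. The expression is thus at most $e^{-Et/4}$ on that range, and its sum over $k\le\alpha t$ and $t\ge1$ is finite.

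Apply the Borel–Cantelli lemma for each integer $R$. For almost every $x(0)$, a schedule with bounded state has more than $\alpha t$ transmissions in $[0,t)$ for all large $t$. ∎

### C. Data-based comparison

**Theorem 5** (*Unbounded separation*). Let $(A_\star,B_\star)$ be controllable, let $A_\star$ have no eigenvalue in $[0,1]$, and fix $\bar\sigma<1$. There is a finite $T$ such that, for every $H$, the following hold whenever $\Sigma_{AB}$ contains $[A_\star\ B_\star]$, has nonempty interior, and has sufficiently small diameter.

1. Take any static ETS with $\sigma_1\le\bar\sigma$ that is deadlock-free on $\Sigma_{AB}$. For almost every consistent plant and every $x(0)\neq0$, it transmits at least once every $T$ steps.
2. Some dynamic ETS and some dynamic STS exponentially stabilize every consistent plant, with at most $n(n+2)+1$ transmissions in any $H$ consecutive steps.

*Proof.* Choose a compact neighborhood of $A_\star$ in which no matrix has an eigenvalue in $[0,1]$. By Lemma 2, $T_\kappa$ with $\kappa=2/(1-\sqrt{\bar\sigma})$ is bounded there by some $T$.

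For fixed $K$ and $s$, $\det\Phi_s$ is a polynomial in $(A,B)$ that equals $1$ at $(I,0)$. Outside a null set of plants, all $\Phi_s$ are therefore invertible, and $x(t_k)\ne0$ for every $k$. Theorem 1 now gives 1).

For 2), apply Theorem 3 with nominal model $(A_\star,B_\star)$. ∎

**Remark 2** (*Design from data*). The proof uses the true plant only to show that a design exists. Theorem 3 accepts any controllable nominal model with $\Sigma_{AB}\subseteq\mathcal B_{\epsilon_H}$, and this can be checked from the data. If the plant is known to lie in a compact set of controllable pairs, finitely many of the open balls of radius $\epsilon_H/2$ cover that set. For accurate data, one of finitely many precomputed designs then applies.

## V. Examples

Both examples are worked out analytically.

**Example 1** (*Static ceilings*). Let $\sigma_1=0$. For a scalar pole $a>1$,
$$T_2=\underline T_2=\lceil\ln2/\ln a\rceil .$$
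No deadlock-free static design stays silent beyond the doubling time of the plant. For a planar rotation by $\phi\in(0,\pi]$, we have $\underline T_2=\lceil\pi/(3\phi)\rceil$. The guaranteed interval is thus at most a sixth of the period, rounded up.

The benchmark of [1] has eigenvalues $1$ and approximately $0.99$, so these ceilings do not restrict it.

**Example 2** (*Separation with ordinary parameters*). Let $x(t+1)=ax(t)+u(t)$ with $|a-3|\le\epsilon\le0.01$. Since $T_2=1$, every deadlock-free static design with $\sigma_1=0$ transmits at every step while the state is nonzero.

Now use the dynamic ETS with $K=-3$, $\Omega=1$, $\sigma_1=0$, $\sigma_2=0.04$, and the values $\lambda=0.2$, $\theta=2$ of [1]. Inequality (3) holds with $P=0.05$ at $a=2.99$ and $a=3.01$, and hence in between by convexity. With $f=a-3$,
$$|x(t_k+j)-x(t_k)|=(1-f)\frac{a^j-1}{a-1}|x(t_k)|,\qquad0.3\,\eta(t)\le\eta(t+1)\le0.8\,\eta(t)+0.04\,\hat x(t)^2 .$$

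Suppose an interval of length one starts at the state $y$. At its end the state is $fy$ and $\eta\ge0.04y^2$. After $j$ more steps, the error is at most $0.51\cdot3.01^j\epsilon|y|$, while $\eta/2\ge0.02\cdot0.3^jy^2$. The next interval is therefore longer than
$$\tau_\epsilon=\ln(0.27/\epsilon)/\ln5.5 .$$

An interval of length at least two multiplies $|x|$ by at least $2.95$ and ends with $\eta\le3.6x^2$. A second such interval ends with $\eta\le0.42x^2$, which forces a transmission at the next step.

Among any four consecutive intervals, one is thus longer than $\tau_\epsilon$. The rate is at most $4/\tau_\epsilon$, which tends to zero with $\epsilon$, whereas the static rate stays at one for almost every $a$.

## VI. Concluding Remarks

For controllable plants with no eigenvalue in $[0,1]$, better data cannot push deadlock-free static relative-error triggering past a fixed ceiling, as long as $\sigma_1$ stays bounded away from $1$. One dynamic variable makes the rate arbitrarily small at the same sampling period, in both event- and self-triggered form.

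The comparison is made at a fixed sampling period and, as in [1], without closed-loop disturbances. The general construction takes $\lambda$ close to $1$, and its constants are conservative. We have not determined the exact static ceiling for underactuated plants, or whether the exponent $\gamma$ in Theorem 3 can be taken to be zero in general.

## References

[1] X. Wang, J. Berberich, J. Sun, G. Wang, F. Allgöwer, and J. Chen, "Model-based and data-driven control of event- and self-triggered discrete-time LTI systems," arXiv:2202.08019, 2022.

[2] P. Tabuada, "Event-triggered real-time scheduling of stabilizing control tasks," *IEEE Trans. Autom. Control*, vol. 52, 2007.

[3] W. P. M. H. Heemels, M. C. F. Donkers, and A. R. Teel, "Periodic event-triggered control for linear systems," *IEEE Trans. Autom. Control*, vol. 58, 2013.

[4] A. Girard, "Dynamic triggering mechanisms for event-triggered control," *IEEE Trans. Autom. Control*, vol. 60, 2015.

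[5] R. Postoyan, P. Tabuada, D. Nešić, and A. Anta, "A framework for the event-triggered stabilization of nonlinear systems," *IEEE Trans. Autom. Control*, vol. 60, 2015.

[6] G. S. Seyboth, D. V. Dimarogonas, and K. H. Johansson, "Event-based broadcasting for multi-agent average consensus," *Automatica*, vol. 49, 2013.

[7] R. Postoyan, R. G. Sanfelice, and W. P. M. H. Heemels, "Explaining the 'mystery' of periodicity in inter-transmission times in two-dimensional event-triggered controlled systems," *IEEE Trans. Autom. Control*, vol. 68, 2023.

[8] A. Rajan and P. Tallapragada, "Asymptotic behavior of inter-event times in planar systems under event-triggered control," arXiv:2201.02090, 2022.

[9] G. de A. Gleizer and M. Mazo Jr., "Chaos and order in event-triggered control," arXiv:2201.04462, 2022.

[10] D. J. Antunes and J. P. Hespanha, "Event-triggered control cannot improve the $\ell_2$ gain of $h_\infty$ optimal periodic control and transmit at a smaller average rate," arXiv:2310.17033, 2023.

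[11] H. J. van Waarde, M. K. Camlibel, and M. Mesbahi, "From noisy data to feedback controllers: Nonconservative design via a matrix S-lemma," *IEEE Trans. Autom. Control*, vol. 67, 2022.

[12] S. Wildhagen, J. Berberich, M. Hertneck, and F. Allgöwer, "Data-driven analysis and controller design for discrete-time systems under aperiodic sampling," arXiv:2101.00903, 2021.

[13] S. Nishida and K. Okano, "Distributed event-triggered consensus control of discrete-time linear multi-agent systems under LQ performance constraints," arXiv:2603.25161, 2026.

[14] P. Flajolet and R. Sedgewick, *Analytic Combinatorics*. Cambridge University Press, 2009.

[15] J. P. Bell and S. Gerhold, "On the positivity set of a linear recurrence sequence," *Israel J. Math.*, vol. 157, 2007.

[16] R. W. Brockett and D. Liberzon, "Quantized feedback stabilization of linear systems," *IEEE Trans. Autom. Control*, vol. 45, 2000.

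[17] S. Tatikonda and S. Mitter, "Control under communication constraints," *IEEE Trans. Autom. Control*, vol. 49, 2004.
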